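# Exact asymptotic minimax regret of covariance shrinkage for normal data with bounded spectrum and $n\asymp p^{\zeta}$, $0<\zeta<1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified linear discriminant analysis of Hyodo, Yamada, Himeno and Seo rests on a linear shrinkage estimator $S^*$ of a normal covariance matrix $\Sigma$, designed for $n\asymp p^\zeta$ with $\zeta>1/3$. We determine how far this estimator can be improved under normalized Frobenius loss. Regret is measured against the best orthogonally equivariant estimator for the true spectrum. Suppose that $p^\zeta/n$ has a finite positive limit with $0<\zeta<1$, and that the eigenvalues of $\Sigma$ are at most $M$ and have average at least $m\in(0,M)$. Put $K=\lfloor 2/(1-\zeta)\rfloor$. If $2/(1-\zeta)$ is not an integer, the minimax regret over all estimators is $(1+o(1))K(K+1)M^2/(np)$. At the remaining exponents the constant is expressed through the minimax risk for a bounded normal mean. We construct estimators attaining these bounds. The estimator $S^*$ is asymptotically minimax for $\zeta<1/3$, while for $1/3<\zeta<1$ its maximal regret is too large by a factor of order $n^3/p$.

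*2020 Mathematics Subject Classification.* Primary 62H12, 62C20; Secondary 60B20.

*Key words and phrases.* covariance shrinkage, minimax lower bound, regret, spectral moments.

## 1. Introduction

Suppose that independent samples of sizes $N_1$ and $N_2$ are drawn from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$. Write $\bar x_1,\bar x_2$ for the sample means and $S$ for the pooled covariance matrix on $n=N_1+N_2-2$ degrees of freedom. For $p>n$ the matrix $S$ has no inverse, so a linear discriminant rule needs another estimator of $\Sigma$. Ledoit and Wolf [13] found the combination of $I$ and $S$ with least risk under the loss $\|\hat\Sigma-\Sigma\|^2$, where $\|A\|^2=\operatorname{tr}AA'/p$. It depends on the first two of the moments $a_k=\operatorname{tr}\Sigma^k/p$. Hyodo et al. [8] built their discriminant rule on the plug-in version

$$S^*=\hat a_1I+\frac{\hat\alpha}{\hat\delta}(S-\hat a_1I),\qquad \hat\alpha=\hat a_2-\hat a_1^2,\qquad \hat\delta=\Big(1+\frac1n\Big)\hat a_2+\Big(\frac pn-1\Big)\hat a_1^2,$$

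where

$$\hat a_1=\frac{\operatorname{tr}S}{p},\qquad \hat a_2=\frac{n^2}{(n-1)(n+2)p}\Big\{\operatorname{tr}S^2-\frac{(\operatorname{tr}S)^2}{n}\Big\}.$$

They showed that $S^*$ approaches the best linear combination when $n\asymp p^\zeta$ and $1/3<\zeta\le1$.

We ask how much better any estimator can be. Call $\hat\Sigma(S)$ equivariant if $\hat\Sigma(\Gamma S\Gamma')=\Gamma\hat\Sigma(S)\Gamma'$ for all orthogonal $\Gamma$. Let $R_0(\Sigma)$ be the least risk at $\Sigma$ among equivariant estimators. It can be attained when the eigenvalues of $\Sigma$ are known. For an arbitrary function $\hat\Sigma$ of the two samples, define the regret

$$\operatorname{Reg}(\hat\Sigma)=E\|\hat\Sigma-\Sigma\|^2-R_0(\Sigma).$$

We work under the following conditions, where $0<m<M$ are fixed:

$$\mathrm{C1}:\ n,p\to\infty\ \text{ with }\ p^\zeta/n\to c\in(0,\infty),\quad \zeta\in(0,1),$$

$$\mathrm{C2}:\ \Sigma\in\mathcal C=\{\Sigma>0:\ \lambda_{\max}(\Sigma)\le M,\ a_1\ge m\}.$$

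Put $K=\lfloor2/(1-\zeta)\rfloor$, and call $\zeta$ *critical* if $2/(1-\zeta)$ is an integer. For noncritical $\zeta$ we prove

$$\inf_{\hat\Sigma}\ \sup_{\mu_1,\mu_2,\ \Sigma\in\mathcal C}\operatorname{Reg}(\hat\Sigma)=(1+o(1))\,\frac{K(K+1)M^2}{np}.\tag{1}$$

We also obtain the exact constant at every critical exponent, and local versions of both results. The reason for (1) is that only $a_1,\dots,a_K$ affect the best equivariant estimator at this precision, and estimating $a_k$ costs $2kM^2/(np)$ in the worst case.

Equivariant shrinkage goes back to Stein [20]; see Yekutieli et al. [21] for a recent Bayesian treatment. For $n\asymp p$, Ledoit and Péché [12] found the limiting optimal shrinkage function, Ledoit and Wolf [14] estimated it consistently, and Lin and Pan [16] obtained rates of convergence. Bodnar et al. [2] developed shrinkage with estimated higher-order coefficients. Our notion of regret is modelled on compound decision theory (Robbins [19], Polyanskiy and Wu [17]).

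The exponents $1-2/k$ are known from other problems. They are the thresholds for estimating $\operatorname{tr}\Sigma^k$ (Li et al. [15], Kong and Valiant [11]), and they separate the asymptotic regimes of Wishart matrices (Chételat and Wells [5]). To our knowledge, neither the order nor the constant of the minimax regret has been determined when $p/n\to\infty$.

The main step is an expansion, to any order in $\sqrt{n/p}$, of conditional expectations given the Gram matrix of the data. It yields both the best equivariant estimator and the information about each $a_k$. The method is integration by parts, related to the Schwinger–Dyson equations for orthogonal integrals in Collins et al. [6].

Section 2 states three key lemmas. Section 3 compares $S^*$ with a new estimator. Section 4 gives the lower bound, and Section 5 shows that it is attained. Conclusions are in Section 6, and the Appendix contains the proofs of the lemmas.

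## 2. Asymptotic results related to the best equivariant estimator

Put $\varepsilon=\sqrt{n/p}$, and write $\tau(A)=\operatorname{tr}A/n$ for $n\times n$ matrices. Since $n\varepsilon^{k-2}=(n/p^{1-2/k})^{k/2}$, condition C1 gives

$$n\varepsilon^{K-1}\to0,\qquad n\varepsilon^{k-2}\to\infty\ \ (k<K),\qquad n\varepsilon^{K-2}\to\begin{cases}\infty,&\zeta\text{ noncritical},\\ c^{-K/2},&\zeta\text{ critical}.\end{cases}\tag{2}$$

For a random scalar, vector or matrix, $A=O_*(x)$ means that each moment of $\|A\|_{\rm op}/x$ is bounded for large $p$. We write $A=o_*(x)$ if each moment tends to zero. All order symbols are uniform over $\mathcal C$.

Write $nS=XX'$, where the $n$ columns of $X$ are independent $N_p(0,\Sigma)$ vectors. Set

$$G=\frac{X'X}{p},\quad \Omega=\frac{X'\Sigma X}{p},\quad V=X(X'X)^{-1/2},\quad h=\frac{G-a_1I}{\varepsilon},\quad \hat h=\frac{G-\hat a_1I}{\varepsilon}.$$

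Note that $\hat a_1=\tau(G)$. For a scalar $u$ and a symmetric $n\times n$ matrix $Q$, define

$$\mathcal L(u,Q)=VDV'+\frac{pu-\operatorname{tr}D}{p-n}(I-VV'),\qquad D=G^{-1/2}QG^{-1/2}.$$

This map is linear, and

$$\|\mathcal L(u,Q)\|^2=\varepsilon^2\tau(D^2)+\frac{\{u-\varepsilon^2\tau(D)\}^2}{1-\varepsilon^2}.$$

By Lemma A.1, $h$ and $G^{-1}$ are $O_*(1)$. Hence

$$\|\mathcal L(u,Q/\varepsilon)\|^2=u^2+a_1^{-2}\tau(Q^2)+O_*(\varepsilon)\qquad\text{if }u,Q=O_*(1).\tag{3}$$

Consider the Bayes problem in which the covariance matrix is $\Gamma\Sigma\Gamma'$, with $\Gamma$ Haar distributed. We may write $X=\Gamma X_0$, where $X_0$ is a sample with covariance $\Sigma$. Then $V$ is uniform and independent of $X_0$. Given $X_0$ and $V$, the matrix $\Gamma$ maps the orthogonal complement of the range of $X_0$ uniformly onto that of $X$. The posterior mean of the covariance matrix is therefore

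$$\Sigma^\circ=\mathcal L\big(a_1,E[\Omega\mid G]\big).$$

It is equivariant and depends on $X$ only through $S$. An equivariant estimator has the same risk at every $\Gamma\Sigma\Gamma'$, so $\Sigma^\circ$ attains $R_0(\Sigma)$. For any estimator based on $S$, it follows that

$$\text{the average of }\operatorname{Reg}(\hat\Sigma)\text{ over }\Gamma\ \text{ equals }\ E\|\hat\Sigma-\Sigma^\circ\|^2.\tag{4}$$

For equivariant $\hat\Sigma$, no averaging is needed.

We approximate $\Sigma^\circ$ within a $K$-parameter family. For $t\in\mathbb R^K$, let $w=z^{-1}+\cdots$ be the formal series in $1/z$ satisfying

$$zw=1+\sum_{k=2}^Kt_kw^k.$$

For a polynomial $f$, let $\varphi^t_j(f)$ be the coefficient of $z^{-1}$ in $f(z)w^j$. The numbers $\varphi^t_1(x^r)$ are the moments with free cumulants $0,t_2,\dots,t_K$. In particular, $\varphi_1^t(x^r)$ is $t_r$ plus a polynomial in $t_2,\dots,t_{r-1}$, for $2\le r\le K$. Define a polynomial $q_t$ of degree at most $K-2$ by the linear equations

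$$\varphi^t_1\big((q_t-t_2)x^r\big)=\sum_{k=3}^Kt_k\varphi^t_{k-1}(x^r),\qquad 0\le r\le K-2.\tag{5}$$

When $t_2>0$ and $t_3=\dots=t_K=0$, the functional $\varphi^t_1$ is integration against the semicircle law of variance $t_2$, so the system is nonsingular. By continuity and scaling, there is $\eta_K>0$ such that it is nonsingular whenever $t_2>0$ and $|t_k|\le\eta_Kt_2^{k/2}$ for $k\ge3$. On this set, $q_t(x)/t_2$ is a polynomial in $x/\sqrt{t_2}$ with bounded coefficients. For example, $q_t=t_2$ if $K=2$, and $q_t=t_2+t_3x/t_2$ if $K=3$. Outside the set we put $q_t=0$. Let

$$\Sigma[t]=\mathcal L\big(\varepsilon t_1,\,q_t(\hat h)\big).$$

This is an equivariant function of $S$, and may be viewed as a polynomial version of the formula in [12].

The relevant value of $t$ is $\kappa=(\kappa_1,\dots,\kappa_K)$, where $\kappa_k=\varepsilon^{k-2}a_k$. We estimate it by matching moments, an idea also used in Rao et al. [18]. Let $\tilde\kappa_2,\dots,\tilde\kappa_K$ solve the triangular system $\varphi_1^{\tilde\kappa}(x^r)=\tau(\hat h^r)$, $2\le r\le K$, and put

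$$\hat\kappa_1=\hat a_1/\varepsilon,\qquad \hat\kappa_k=\tilde\kappa_k-\frac{1_{\{k\text{ even}\}}}{n}\tilde\kappa_2^{k/2}\quad(k\ge2).$$

Write $\xi_k=n(\hat\kappa_k-\kappa_k)$ and $\sigma_k^2=2ka_2^k$.

**Lemma 1.** *Under C1 and C2, $\xi=O_*(1)$. Along every sequence in $\mathcal C$, the vector $(\xi_k/\sigma_k)_{k\le K}$ converges in distribution to $N_K(0,I)$.*

Let $T_k$ and $U_k$ be the monic Chebyshev polynomials at scale $a_2$:

$$T_k(2\sqrt{a_2}\cos y)=2a_2^{k/2}\cos ky\ \ (k\ge1),\qquad U_k(2\sqrt{a_2}\cos y)=a_2^{k/2}\frac{\sin(k+1)y}{\sin y}.$$

Put $B_1=\mathcal L(1,0)$ and $v_1=1$. For $2\le k\le K$, put

$$B_k=\mathcal L\big(0,\ a_2^{2-k}U_{k-2}(\hat h)/\varepsilon\big),\qquad v_k=a_1^{-2}a_2^{2-k}.$$

**Lemma 2.** *Under C1 and C2, the following hold.*

(i) $E[\Omega\mid G]=a_2I+\varepsilon(a_3/a_2)h+O_*(\varepsilon^2)$.

(ii) $\operatorname{tr}(B_jB_k)/p=v_k\delta_{jk}+o_*(1)$.

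(iii) *Let $\theta=O_*(1)$ be a random vector in $\mathbb R^K$ whose second coordinate is deterministic or equals $\xi_2$. Then*

$$\Big\|\sqrt{np}\,\big(\Sigma[\kappa+\theta/n]-\Sigma^\circ\big)-\sum_{k=1}^K\theta_kB_k\Big\|=o_*(1).$$

The next lemma says that $\hat\kappa_k$ carries asymptotically all the information in $G$ about $a_k$. The score of $G$ is the conditional expectation, given $G$, of the score of $X$.

**Lemma 3.** *Assume C1 and fix $k\le K$. Let $\theta\mapsto\operatorname{diag}\lambda(\theta)\in\mathcal C$ be a $C^1$ path on which $a_1,\dots,a_{k-1}$ are constant and $d\kappa_k/d\theta=1/n$. Suppose that $d\log\lambda_i/da_k$ is bounded uniformly in $i$, $p$ and $\theta$. Then the score $\ell$ of $G$ with respect to $\theta$ satisfies*

$$E(\ell-\xi_k/\sigma_k^2)^2\to0$$

*uniformly along the path.*

## 3. Comparison of shrinkage estimators

Our estimator is $\hat\Sigma_K=\Sigma[\hat\kappa]$. It does not depend on $m$, $M$ or $c$. By (4), Lemma 1, and Lemma 2 with $\theta=\xi$,

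$$np\operatorname{Reg}(\hat\Sigma_K)=\sum_{k=1}^Kv_k\sigma_k^2+o(1).$$

The terms of the sum are

$$v_1\sigma_1^2=2a_2,\qquad v_k\sigma_k^2=2k\,a_2^2/a_1^2\quad(k\ge2).\tag{6}$$

Next consider $S^*$. Since $S=\varepsilon^{-2}VGV'$ and $\operatorname{tr}S^*=p\hat a_1$, we have $S^*=\mathcal L(\hat a_1,Q^*)$ with

$$Q^*=G\Big\{\hat a_1I+\frac{\hat\alpha}{\varepsilon^2\hat\delta}(G-\varepsilon^2\hat a_1I)\Big\}.$$

Moreover,

$$\hat a_2=\frac{n^2\,\tau(\hat h^2)}{(n-1)(n+2)}=\hat\kappa_2+O_*(n^{-2}),\qquad \varepsilon^2\hat\delta=(1-\varepsilon^2)\hat a_1^2+\varepsilon^2\Big(1+\frac1n\Big)\hat a_2.$$

As $\hat a_2\ge0$ and $1/\hat a_1\le\|G^{-1}\|_{\rm op}$, we get $1/(\varepsilon^2\hat\delta)=\hat a_1^{-2}+O_*(\varepsilon^2)$. Substituting $G=\hat a_1I+\varepsilon\hat h$ gives

$$Q^*=\hat a_2I+\varepsilon\,\frac{2\hat a_2-\hat a_1^2}{\hat a_1}\,\hat h+O_*(\varepsilon^2).$$

Put $\Delta=a_1a_3-2a_2^2+a_1^2a_2$. By Lemmas 1 and 2(i),

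$$n\{Q^*-E[\Omega\mid G]\}=\xi_2I-n\varepsilon\frac{\Delta}{a_1a_2}h+o_*(1+n\varepsilon).$$

We also have $\sqrt{np}(\hat a_1-a_1)=\xi_1$, $\tau(h)=\xi_1/n$ and $\tau(h^2)=a_2+o_*(1)$. Apply (3) to $\sqrt{np}(S^*-\Sigma^\circ)/(1+n\varepsilon)$, and use (4). Together with (6), this proves the following.

**Theorem 1.** *Under C1 and C2, uniformly over $\mathcal C$,*

$$np\operatorname{Reg}(\hat\Sigma_K)=2a_2+(K^2+K-2)\frac{a_2^2}{a_1^2}+o(1),$$

$$np\operatorname{Reg}(S^*)=2a_2+4\frac{a_2^2}{a_1^2}+\frac{n^3}{p}\,\frac{\Delta^2}{a_1^4a_2}+o\Big(1+\frac{n^3}p\Big).$$

## 4. Asymptotic lower bound for the regret

Let $\rho(b)$ be the minimax squared-error risk for the mean of one $N(\theta,1)$ observation with $|\theta|\le b$. We use the following standard facts [1, 4]. The number $\rho(b)$ is the maximum of the Bayes risk over priors on $[-b,b]$. The Bayes rule $\chi_b$ of a maximizing prior is the unique minimax rule. Also, $\rho(b)\uparrow1$ as $b\to\infty$. Bayes risks and Bayes rules are continuous under weak convergence of priors on a compact interval. Hence $\rho$ is continuous and, by uniqueness, $\chi_b(y)$ is jointly continuous in $(b,y)$.

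Let $\mathcal M_k\subset\mathbb R^k$ be the set of vectors of the first $k$ moments of probability measures on $[0,M]$. It is compact and convex, with nonempty interior. Put $d=K$ for noncritical $\zeta$, and $d=K-1$ for critical $\zeta$. In both cases $d\ge2$. Define

$$\mathcal A=\{a\in\mathcal M_d:a_1\ge m\},\qquad a(\Sigma)=(a_1,\dots,a_d).$$

In the critical case, the $K$th moments compatible with $a\in\mathcal M_d$ form an interval $[\nu(a)-r(a),\nu(a)+r(a)]$. Its upper endpoint is concave and upper semicontinuous, and its lower endpoint is convex and lower semicontinuous. They coincide on the boundary of $\mathcal M_d$, where the representing measure is unique [10, Chapter II]. Thus $\nu$ and $r$ are continuous. Put $s(a)=\{2K(ca_2)^K\}^{1/2}$, and define a continuous function on $\mathcal A$ by

$$\psi(a)=2a_2+\frac{a_2^2}{a_1^2}\times\begin{cases}K^2+K-2,&\zeta\text{ noncritical},\\[2pt] K^2-K-2+2K\rho\big(r(a)/s(a)\big),&\zeta\text{ critical}.\end{cases}\tag{7}$$

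We show that $\psi(a^0)/(np)$ is an asymptotic lower bound for the maximal regret near any $a^0\in\mathcal A$. By continuity, we may take $a^0$ in the interior of $\mathcal A$. In the critical case, put $a_K^0=\nu(a^0)$.

*The prior.* Fix $b_1,\dots,b_K>0$, requiring $b_K<c^{-K/2}r(a^0)$ in the critical case. Let $\Theta=\prod_k[-b_k,b_k]$. For $\theta\in\Theta$, consider the moments

$$a_k=a_k^0+\frac{\theta_k}{n\varepsilon^{k-2}}\quad(k\le K),\qquad\text{that is,}\qquad\kappa=\kappa^0+\theta/n.$$

By (2), for large $p$ they lie in a fixed compact convex subset of the interior of $\mathcal M_K$, and $(a_1,\dots,a_d)\to a^0$ uniformly in $\theta$. Lemma A.5 gives eigenvalues $\lambda(\theta)$ with exactly these moments. Lemma 3 then applies along each coordinate direction.

Take the $\theta_k$ independent with fixed laws $\pi_k$ on $[-b_k,b_k]$. Let $\Sigma=\Gamma\operatorname{diag}\lambda(\theta)\,\Gamma'$, with $\Gamma$ Haar distributed. Given $\Sigma$, draw $\mu_i$ independently from $N_p(0,(MI-\Sigma)/N_i)$. Then $(\bar x_1,\bar x_2)$ has a fixed law and is independent of $(\Sigma,S)$. By sufficiency and Jensen's inequality, it is enough to consider estimators based on $S$. By (4), their average regret is $E\|\hat\Sigma-\Sigma^\circ\|^2$.

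*Reduction to estimating $\theta$.* From now on in this section, evaluate $B_k$, $v_k$ and $\sigma_k$ at $(a_1^0,a_2^0)$. This changes them by $o_*(1)$ in norm, and the $B_k$ become statistics. Write $B(\theta)=\sum_k\theta_kB_k$. Lemma 2(iii), with displacement $-\theta$, gives

$$\big\|\sqrt{np}(\Sigma^\circ-\Sigma[\kappa^0])-B(\theta)\big\|=o_*(1).$$

Choose $\hat\theta\in\Theta$ measurably so that $B(\hat\theta)$ is the projection of $\sqrt{np}(\hat\Sigma-\Sigma[\kappa^0])$ onto the convex set $B(\Theta)$. Projection does not increase the distance to $B(\theta)$. Since $\hat\theta-\theta$ is bounded, Minkowski's inequality and Lemma 2(ii) give

$$np\,E\|\hat\Sigma-\Sigma^\circ\|^2\ge\sum_{k=1}^Kv_kE(\hat\theta_k-\theta_k)^2-o(1),\tag{8}$$

uniformly in the estimator.

*One coordinate.* Condition on the $\theta_j$ with $j\ne k$, and on $V$, which is independent of $(G,\theta)$. Then $\hat\theta_k$ is a function of $G$. Let $f_u$ be the density of the law of $G$ at $\theta_k=u$ with respect to its law at $\theta_k=0$. Put

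$$Y=n(\hat\kappa_k-\kappa_k^0),\qquad L_u=\exp\{(uY-u^2/2)/\sigma_k^2\}.$$

By Lemma 3, $\partial_uf_u=\{(Y-u)/\sigma_k^2+\mathcal R_u\}f_u$, where $\sup_uE_u|\mathcal R_u|\to0$. Hence $\partial_u(f_u/L_u)=\mathcal R_uf_u/L_u$.

Fix $y_0>0$. On $\{|Y|\le y_0\}$, both $L_u$ and $1/L_u$ are bounded. Integrating in $u$ gives

$$\sup_{|u|\le b_k}E_0\big[1_{\{|Y|\le y_0\}}|f_u-L_u|\big]\to0.$$

Consequently,

$$\int E_u(\hat\theta_k-u)^2\,\pi_k(du)\ge E_0\Big[1_{\{|Y|\le y_0\}}\min_x\int(x-u)^2L_u\,\pi_k(du)\Big]-o(1).$$

By Lemma 1, $Y$ tends in law to $N(0,\sigma_k^2)$ at $u=0$. Let $p\to\infty$ and then $y_0\to\infty$. The right side tends to the Bayes risk of $\pi_k$ for one $N(u,\sigma_k^2)$ observation. For a least favourable $\pi_k$, this is $\sigma_k^2\rho(b_k/\sigma_k)$. Fatou's lemma removes the conditioning.

Insert these bounds in (8). Let every $b_k\to\infty$, except that $b_K\uparrow c^{-K/2}r(a^0)$ in the critical case. By (6), the resulting sum is $\psi(a^0)$. We have proved the following.

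**Theorem 2.** *Under C1, for every $a^0\in\mathcal A$ and every $\eta>0$,*

$$\liminf_{p\to\infty}\ np\,\inf_{\hat\Sigma}\ \sup\big\{\operatorname{Reg}(\hat\Sigma):\ \mu_1,\mu_2\in\mathbb R^p,\ \Sigma\in\mathcal C,\ |a(\Sigma)-a^0|\le\eta\big\}\ \ge\ \psi(a^0).$$

*The infimum is over all measurable estimators.*

## 5. Accuracy of the bound

For noncritical $\zeta$, Theorem 1 shows that $\hat\Sigma_K$ attains the bound at all points simultaneously. For critical $\zeta$, we change the last coordinate of $\hat\kappa$.

Put $\check a_k=\varepsilon^{2-k}\hat\kappa_k$. Let $\check a$ be the point of $\mathcal A$ nearest to $(\check a_1,\dots,\check a_{K-1})$. By Lemma 1 and (2), $\check a-a(\Sigma)=o_*(1)$. Define

$$a_K^\dagger=\nu(\check a)+s(\check a)\,\chi_{r(\check a)/s(\check a)}\Big(\frac{\check a_K-\nu(\check a)}{s(\check a)}\Big),\qquad \hat\Sigma_K^\dagger=\Sigma\big[(\hat\kappa_1,\dots,\hat\kappa_{K-1},\varepsilon^{K-2}a_K^\dagger)\big].$$

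The variable $\theta_K=n\varepsilon^{K-2}(a_K^\dagger-a_K)$ is bounded. Take any sequence in $\mathcal C$ along which $a_1,\dots,a_K$ converge. Then $(\check a_K-a_K)/s(a)$ tends in law to $N(0,1)$, and $|a_K-\nu(a)|\le r(a)$. Continuity of $\chi$ and bounded convergence give

$$E\theta_K^2\le\sigma_K^2\,\rho\big(r(a)/s(a)\big)+o(1).$$

By compactness, this holds uniformly over $\mathcal C$. Since $K\ge3$, Lemma 2 applies to $(\xi_1,\dots,\xi_{K-1},\theta_K)$, and (4) gives $np\operatorname{Reg}(\hat\Sigma_K^\dagger)\le\psi(a(\Sigma))+o(1)$.

Finally, $a_2\le Ma_1\le M^2$, with equality at $\Sigma=MI$. Thus $\max\psi=K(K+1)M^2$ in the noncritical case. Combining these facts with Theorem 2, we obtain the main result.

**Theorem 3.** *Assume C1 and C2. Use $\hat\Sigma_K$ for noncritical $\zeta$ and $\hat\Sigma_K^\dagger$ for critical $\zeta$. This estimator satisfies $np\operatorname{Reg}\le\psi(a(\Sigma))+o(1)$ uniformly over $\mathcal C$, and*

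$$\lim_{p\to\infty}\ np\,\inf_{\hat\Sigma}\ \sup_{\mu_1,\mu_2,\ \Sigma\in\mathcal C}\operatorname{Reg}(\hat\Sigma)=\max_{a\in\mathcal A}\psi(a).$$

*For noncritical $\zeta$, the limit is $K(K+1)M^2$.*

Table 1. The first values of the limit, divided by $M^2$

| $\zeta$ | $(0,\frac13)$ | $(\frac13,\frac12)$ | $(\frac12,\frac35)$ | $(\frac35,\frac23)$ | $(\frac23,\frac57)$ |
|---|---|---|---|---|---|
| $K$ | 2 | 3 | 4 | 5 | 6 |
| limit$/M^2$ | 6 | 12 | 20 | 30 | 42 |

At a critical exponent, (7) shows that the limit lies between $K(K-1)M^2$ and $K(K+1)M^2$. It tends to the first value as $c\to\infty$ and to the second as $c\to0$.

To assess $S^*$, let a proportion tending to $u\in(m/M,1)$ of the eigenvalues equal $M$, and let the others tend to zero. Then $\Delta\to-M^4u^2(1-u)\ne0$. Theorems 1–3 therefore give the following.

**Corollary 1.** *Assume C1 and C2. If $\zeta<1/3$, then $S^*$ attains the bound of Theorem 2 at every point and is asymptotically minimax for regret. If $1/3<\zeta<1$, its maximal regret has exact order $(n/p)^2$, and exceeds the minimax regret by a factor of order $n^3/p$.*

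## 6. Conclusions

For normal data under C1 and C2, we found the exact asymptotic minimax regret in covariance estimation. Its order is always $1/(np)$, and its constant changes at each exponent $1-2/k$. The estimator of Hyodo et al. [8] is optimal below their threshold $1/3$. Between $1/3$ and $1$, estimating finitely many further spectral moments reduces its maximal regret by a power of $p$, and no estimator can reduce it further to first order.

These results concern Frobenius loss and do not assert optimality for the misclassification probability. They also do not cover $\zeta=1$, since the proofs need a fixed power of $\varepsilon$ to be $o(1/n)$.

## Appendix

We prove five auxiliary lemmas and then Lemmas 1–3. The law of $(G,\Omega)$ depends only on the eigenvalues of $\Sigma$. So take $\Sigma=\operatorname{diag}\lambda$ and $X=\Sigma^{1/2}Z$, where $Z$ has independent standard normal entries.

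Identify a deterministic vector $f\in\mathbb R^p$ with a diagonal matrix, and write $\langle f\rangle=p^{-1}\sum_if_i$. Products of vectors are coordinatewise, and all such vectors below have uniformly bounded coordinates. Define

$$W_f=Z'fZ/p=\langle f\rangle I+\varepsilon H_f.$$

Thus $G=W_\lambda$, $h=H_\lambda$ and $\Omega=W_{\lambda^2}$. We write $\mathbf 1$ for the vector of ones and $e_{ij}$ for the $n\times n$ matrix units.

**Lemma A.1.** *Uniformly for $n\le p$, we have $H_f=O_*(1)$ and $\operatorname{tr}h^r-E\operatorname{tr}h^r=O_*(1)$ for each fixed $r$. Under C1 and C2, also $G^{-1}=O_*(1)$.*

*Proof.* For a unit vector $u$, the variable $u'H_fu$ is $(np)^{-1/2}$ times a weighted sum of $p$ independent centred $\chi_1^2$ variables. Bernstein's inequality and a $1/4$-net give $P(\|H_f\|_{\rm op}>2x)\le2\cdot9^ne^{-c_0nx}$ for $x\ge1$, with a constant $c_0>0$. This proves the first bound.

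The gradient of $\operatorname{tr}h^r$ in $Z$ is $2r(np)^{-1/2}\lambda Zh^{r-1}$, whose Euclidean norm is $O_*(1)$. The Gaussian Poincaré inequality bounds the variance. Hypercontractivity for polynomials of fixed degree then bounds the higher centred moments.

Finally, at least $p'=\lceil mp/(2M)\rceil$ eigenvalues are at least $m/2$. So $G\ge(m/2p)Z_1'Z_1$ for a $p'\times n$ standard normal matrix $Z_1$. For $p'\ge n+4$ and $x\ge1$, its least singular value satisfies

$$P\Big\{s_{\min}(Z_1)^{-1}\ge\frac{e\sqrt{p'}}{p'-n+1}\,x\Big\}\le x^{-(p'-n)}$$

by [7, Proposition 10.4]. This proves the last bound. □

**Lemma A.2.** *Let $F$ be a polynomial in the entries of finitely many matrices $H_f$. Let $\partial_{ij}$ act on $F$ by the chain rule, with $\partial_{ij}H_f=N_fe_{ji}+e_{ij}N_f'$.*

(i) *With $N_f=W_{fg}$,*

$$E[(H_g)_{ij}F]=n^{-1}E[\partial_{ij}F].$$

(ii) *Assume C1 and C2, and let $p$ be large. With $C=G^{-1}W_{\lambda g}$ and $N_f=W_{fg}-W_fC$,*

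$$E[(H_g)_{ij}F\mid G]=E\big[\{H_{\mathbf 1}C+\varepsilon C-\varepsilon\tau(C)I\}_{ij}F+n^{-1}\partial_{ij}F\ \big|\ G\big].$$

*Proof.* For a vector field $v(Z)$, put $\mathfrak d(v)=\operatorname{tr}Z'v-\operatorname{div}v$. Gaussian integration by parts says that $E[\mathfrak d(v)F]$ is the expected derivative of $F$ along $v$. For $v=\varepsilon gZe_{ji}$, that derivative is the operator in (i), and $\mathfrak d(v)=n(H_g)_{ij}$. This proves (i).

For (ii), take $v=\varepsilon(gZ-ZC)e_{ji}$. The derivative along $v$ is the stated operator. Since $N_\lambda=0$, it annihilates $G$. The derivative of $C$ along $Ze_{li}$ is $Ce_{li}-e_{li}C$. Therefore

$$\operatorname{div}(ZCe_{ji})=pC_{ij}+\sum_l(Ce_{li}-e_{li}C)_{lj}=pC_{ij}+n\{\tau(C)I-C\}_{ij}.$$

It follows that

$$\mathfrak d(v)=n\{H_g-H_{\mathbf 1}C-\varepsilon C+\varepsilon\tau(C)I\}_{ij}.$$

Now integrate by parts against $F\phi(G)$, where $\phi$ is smooth with compact support in the positive definite cone. The factor $\phi(G)$ is not differentiated, and it is arbitrary. All terms are integrable by Lemma A.1, so (ii) follows. □

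We apply Lemma A.2 to expressions $A_0\tau(A_1)\cdots\tau(A_s)$, where each $A_l$ is a word in the letters $H_f$. Choose one letter and write it as $\sum_{i,j}(H_g)_{ij}e_{ij}$. The term $n^{-1}\partial_{ij}F$ removes this letter and one other letter $H_f$, and inserts $N_f$ or $N_f'$. The sum over $i,j$ is evaluated by

$$\begin{aligned}\frac1n\sum e_{ij}Ae_{ji}&=\tau(A)I,&\frac1n\sum e_{ij}Ae_{ij}&=\frac{A'}n,\\ \frac1n\sum e_{ij}\tau(Ae_{ji})&=\frac A{n^2},&\frac1n\sum e_{ij}\tau(Ae_{ij})&=\frac{A'}{n^2}.\end{aligned}\tag{9}$$

The result has the same shape, multiplied by $1$, $n^{-1}$ or $n^{-2}$. We call this operation a *contraction*.

Put $Y_k=\operatorname{tr}T_k(h)-E\operatorname{tr}T_k(h)$ for $k\ge1$.

**Lemma A.3.** *Under C1 and C2, the following hold.*

(i) *For fixed $r$, $E\tau(h^r)=\varphi_1^\kappa(x^r)+O(1/n)$ and*

$$E\tau\{(\Omega-a_2I)h^r\}=\sum_{k=3}^K\kappa_k\varphi^\kappa_{k-1}(x^r)+o(1/n).$$

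(ii) *For $2\le k\le K$, $E\operatorname{tr}T_k(h)-n\varphi_1^\kappa(T_k)=1_{\{k\text{ even}\}}a_2^{k/2}+o(1)$.*

(iii) *All joint moments of the $Y_k/\sigma_k$ tend to those of independent standard normal variables.*

*Proof.* For all $k\ge1$, put $h_k=\varepsilon^{k-1}H_{\lambda^k}$ and $\kappa_k=\varepsilon^{k-2}a_k$. Then $h_1=h$ and $h_2=\Omega-a_2I$. In Lemma A.2(i), contracting $h_k$ with $h_l$ inserts $\kappa_{k+l}I+h_{k+l}$.

By induction on the number of letters, the expectation of a product of normalized traces of words in the $h_k$ is a universal polynomial in $1/n,\kappa_2,\kappa_3,\dots$. If $h_k$ and $\kappa_k$ are given weight $k$, total weight is preserved. If $h_2$ occurs, every term of the polynomial contains some $\kappa_k$ with $k\ge3$. Let $\mathcal E(A)$ be the value of the polynomial $E\tau(A)$ at $1/n=0$.

To identify these polynomials, we use *test sequences*: $n=p\to\infty$, and $\lambda$ takes $L$ fixed distinct values with equal multiplicities. On such a sequence the $\kappa_k$ are fixed. By the Vandermonde determinant, the vectors $(\kappa_2,\dots,\kappa_L)$ so obtained contain an open set. A polynomial identity valid on all test sequences therefore holds identically.

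Lemma A.2(i) and (9) give

$$E\tau(h_kh^r)=\sum_{i+j=r-1}E\big[\tau(h^i)\,\tau\{(\kappa_{k+1}I+h_{k+1})h^j\}\big]+\frac rnE\tau\{(\kappa_{k+1}I+h_{k+1})h^{r-1}\}.$$

On test sequences, the expectations of products factor in the limit, by Lemma A.1. Thus the series $w=\sum_r\mathcal E(h^r)z^{-r-1}$ and $w_k=\sum_r\mathcal E(h_kh^r)z^{-r-1}$ satisfy

$$w_k=w(\kappa_{k+1}w+w_{k+1}),\qquad w_1=zw-1.$$

Iteration gives

$$zw=1+\sum_{k\ge2}\kappa_kw^k,\qquad w_2=\sum_{k\ge3}\kappa_kw^{k-1}.$$

Under C1, $\kappa_k=o(1/n)$ for $k>K$, by (2). Also, $E\tau(h_2h^r)-\mathcal E(h_2h^r)=O(\varepsilon/n)$. This proves (i).

For $k\le K$ we have $\mathcal E(T_k(h))=\varphi_1^\kappa(T_k)$ exactly. So the left side of (ii) is a polynomial in $1/n$ and the $\kappa_j$. Each joint moment of the $Y_k$ is a polynomial in $n$, $1/n$ and the $\kappa_j$. It is bounded on test sequences by Lemma A.1, so it contains no positive power of $n$. Under C1, each of these polynomials therefore differs by $o(1)$ from its value at $1/n=0$, $\kappa_2=a_2$, $\kappa_3=\kappa_4=\dots=0$.

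To find that value, fix $n$, take $\Sigma=\sqrt{a_2}I$, and let $p\to\infty$. Then $h$ tends, with all moments, to a matrix $h_0$ from the Gaussian orthogonal ensemble with off-diagonal variance $a_2/n$. By Johansson [9], as $n\to\infty$ the variables $\operatorname{tr}T_k(h_0)$, centred by $n$ times their semicircle integrals, converge jointly to independent normal variables. The limiting means are $1_{\{k\text{ even}\}}a_2^{k/2}$ and the variances are $2ka_2^k$. The centred moments are bounded by Lemma A.1, so all moments converge. This proves (ii) and (iii). □

**Lemma A.4.** *Under C1 and C2, for each fixed $J\ge0$,*

$$E[H_g\mid G]=\sum_{j=0}^{J-1}\varepsilon^jQ_j+O_*(\varepsilon^J).$$

*Here $Q_j$ is a linear combination, with bounded deterministic coefficients, of the matrices $h^{r_0}\tau(h^{r_1})\cdots\tau(h^{r_s})$ with $r_0+\dots+r_s\le j+1$.*

*Proof.* A *monomial* is an expression $\gamma\varepsilon^jA_0\tau(A_1)\cdots\tau(A_s)$, with $\gamma$ bounded and deterministic. Its *order* is $j$, and its *degree* is its total number of letters. It is $O_*(\varepsilon^j)$. Call it *admissible* if its degree is at most $j+1$. We start from the admissible monomial $H_g$ and rewrite it, changing its conditional expectation by at most $O_*(\varepsilon^J)$ at each step.

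Every letter splits as

$$H_f=\frac{\langle\lambda f\rangle}{a_2}h+H_{\tilde f},\qquad\langle\lambda\tilde f\rangle=0.\tag{10}$$

So a monomial is a sum of one monomial in $h$ alone and monomials containing a letter $H_{\tilde g}$ with $\langle\lambda\tilde g\rangle=0$. Keep the first. In each of the others, apply Lemma A.2(ii) to that letter.

For this letter, $C=\varepsilon G^{-1}H_{\lambda\tilde g}$. Moreover,

$$G^{-1}=\sum_{l<J}a_1^{-l-1}(-\varepsilon h)^l+(-\varepsilon h/a_1)^JG^{-1}.$$

Hence, up to $O_*(\varepsilon^J)$, both $C$ and $N_f-\langle f\tilde g\rangle I$ are sums of monomials whose degree equals their order and is at least one. There are two kinds of new terms.

* Replacing $H_{\tilde g}$ by $H_{\mathbf 1}C+\varepsilon C-\varepsilon\tau(C)I$ raises the order, and does not raise degree minus order.
* A contraction lowers degree minus order by two, and does not lower the order.

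Thus every new monomial is admissible. It has either larger order, or the same order and smaller degree. By (9), its coefficient is bounded, and every term containing a remainder is $O_*(\varepsilon^J)$.

Move monomials of order at least $J$ into the remainder, and repeat. There are finitely many admissible pairs of order and degree with order below $J$. So the procedure ends after a number of steps depending only on $J$, leaving monomials in $h$ alone. Conditional expectation preserves the remainder bound, by Jensen's inequality. □

**Lemma A.5.** *Let $\mathcal D$ be a compact convex subset of the interior of $\mathcal M_K$. For large $p$ there is a $C^1$ map $a\mapsto\lambda(a)\in(0,M]^p$ on $\mathcal D$ with $\langle\lambda(a)^k\rangle=a_k$ for $k\le K$. The derivatives $\partial\log\lambda_i/\partial a_k$ are bounded uniformly in $i$, $p$ and $a$.*

*Proof.* For small $m'>0$, a closed convex neighbourhood $\mathcal D'$ of $\mathcal D$ lies in the interior of the moment set of $[m',M]$. Consider densities proportional to $\exp(\sum_{k\le K}\beta_kx^k)$ on that interval. The map from $\beta$ to the first $K$ moments is a diffeomorphism onto this interior [3, Chapter 3].

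Let $y(a,u)$ be the quantile function of the density with moments $a$. It is smooth on $\mathcal D'\times[0,1]$. The Riemann sums

$$A_p(a)=\Big(p^{-1}\sum_{i=1}^py(a,i/p)^k\Big)_{k\le K}$$

tend to the identity in $C^1(\mathcal D')$. By the contraction principle and the inverse function theorem, $A_p$ has a $C^1$ right inverse on $\mathcal D$ with bounded derivative. Take $\lambda_i(a)=y(A_p^{-1}(a),i/p)$. □

The remaining proofs use two derivatives at a point $t^0$ with $t_2^0=a_2$ and $t_3^0=\dots=t_K^0=0$. There $z=w^{-1}+a_2w$ and

$$U_k(z)=\frac{w^{-k-1}-(a_2w)^{k+1}}{w^{-1}-a_2w}.$$

Changing variables from $z$ to $w$ in the residue gives $\varphi_j^{t^0}(U_k)=\delta_{j,k+1}$. Also, $\varphi_1^{t^0}(U_jU_k)=a_2^k\delta_{jk}$ and $T_j'=jU_{j-1}$. Differentiating the equation for $w$ gives $\partial w/\partial t_k=-k^{-1}\partial_z(w^k)$, so that $\partial\varphi_1^t(f)/\partial t_k=\varphi_k^t(f')/k$. These identities and (5) show that, at $t^0$,

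$$\frac{\partial\varphi_1^t(T_j)}{\partial t_k}=\delta_{jk},\qquad\frac{\partial q_t}{\partial t_k}=a_2^{2-k}U_{k-2}\qquad(2\le j,k\le K).\tag{11}$$

Here $T_j$ is held fixed. At $t=\kappa$, the same formulas hold up to $O(\varepsilon)$.

**Proof of Lemma 1.** We have $\xi_1=\operatorname{tr}h=Y_1$ and $\hat h=h-(Y_1/n)I$. For $k\ge2$, Lemmas A.1 and A.3(i) give $\tau(T_k'(h))=k\tau(U_{k-1}(h))=o_*(1)$. Thus $\operatorname{tr}T_k(\hat h)=\operatorname{tr}T_k(h)+o_*(1)$. By the definition of $\tilde\kappa$ and Lemma A.3(ii),

$$n\{\varphi_1^{\tilde\kappa}(T_k)-\varphi_1^\kappa(T_k)\}=Y_k+1_{\{k\text{ even}\}}a_2^{k/2}+o_*(1).$$

The triangular map $(t_k)_{2\le k\le K}\mapsto(\varphi_1^t(T_k))_{2\le k\le K}$ has a polynomial inverse. By (11), its Jacobian at $\kappa$ is $I+O(\varepsilon)$. So $n(\tilde\kappa_k-\kappa_k)$ has the same expansion. The correction in $\hat\kappa_k$ removes the constant term, and hence

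$$\xi_k=Y_k+o_*(1),\qquad1\le k\le K.\tag{12}$$

Lemmas A.1 and A.3(iii) complete the proof. □

**Proof of Lemma 2.** If $\langle\lambda\tilde f\rangle=0$, Lemma A.2(ii) with $F=1$ gives $E[H_{\tilde f}\mid G]=O_*(\varepsilon)$. Now (10) with $f=\lambda^2$ proves (i).

By Lemmas A.1 and A.3(i), $\tau\{U_j(\hat h)U_k(\hat h)\}=a_2^k\delta_{jk}+o_*(1)$. Together with (3) and polarization, this proves (ii).

For (iii), apply Lemma A.4 with $g=\lambda^2$ and $J=K-2$. Replace each $\tau(h^r)$ by its mean, which changes $Q_j$ by $O_*(1/n)$. We obtain

$$E[\Omega\mid G]=q(h)+O_*(\varepsilon^{K-1}+\varepsilon/n)=q(h)+o_*(1/n).$$

Here $q$ is deterministic, has degree at most $K-2$, and $q-a_2$ has coefficients $O(\varepsilon)$. Subtract $a_2I$, multiply by $h^r$, and take $E\tau$. Lemma A.3(i) shows that $q$ satisfies (5) at $t=\kappa$, up to $o(1/n)$. That system has a bounded inverse, so $q-q_\kappa$ has coefficients $o(1/n)$. Replacing $h$ by $\hat h$ costs only $O_*(\varepsilon/n)$. Hence

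$$E[\Omega\mid G]=q_\kappa(\hat h)+o_*(1/n).$$

On $\{|\theta|\le\sqrt n\}$, Taylor's formula and (11) now give

$$n\{q_{\kappa+\theta/n}(\hat h)-E[\Omega\mid G]\}=\sum_{k=2}^K\theta_ka_2^{2-k}U_{k-2}(\hat h)+o_*(1).\tag{13}$$

The complementary event has probability $O(n^{-r})$ for every $r$. Moreover, the scaling bound after (5) gives $q_{\kappa+\theta/n}(\hat h)=O_*(n^K)$. This is immediate for deterministic $\theta_2$, and for $\theta_2=\xi_2$ it follows from $\|\hat h\|_{\rm op}^2\le2n\hat\kappa_2$. So (13) holds without restriction. Finally,

$$\sqrt{np}\,\big(\Sigma[\kappa+\theta/n]-\Sigma^\circ\big)=\mathcal L\Big(\theta_1,\ \frac n\varepsilon\{q_{\kappa+\theta/n}(\hat h)-E[\Omega\mid G]\}\Big),$$

and (iii) follows from (13) and (3). □

**Proof of Lemma 3.** Put $g=d\log\lambda/da_k$. Since $da_k/d\theta=1/(n\varepsilon^{k-2})$, the score of $X$ is $\frac12\varepsilon^{1-k}\operatorname{tr}H_g$. By C1, we can fix $J\ge k$ with $n\varepsilon^{J+1-k}\to0$. Lemma A.4 and $E\ell=0$ give

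$$\ell=\frac12\sum_{j<J}\varepsilon^{j+1-k}(\operatorname{tr}Q_j-E\operatorname{tr}Q_j)+o_*(1).$$

Expand the normalized traces in $\operatorname{tr}Q_j$ about their means. By Lemma A.1, $\operatorname{tr}Q_j-E\operatorname{tr}Q_j$ is a linear combination of $Y_1,\dots,Y_{j+1}$ with bounded coefficients, plus $O_*(1/n)$.

Let $\mathcal P$ be the span of the products $\tau(h^{r_1})\cdots\tau(h^{r_s})$ with $\sum r_i\le k-1$, including the constants. The terms with $j\le k-2$ belong to $\mathcal P$ exactly, and those with $j\ge k$ are $o_*(1)$. Using the expansion for $j=k-1$, we get

$$\ell=\gamma Y_k+\Psi+o_*(1),\qquad\Psi\in\mathcal P,\tag{14}$$

where $\gamma$ is deterministic and bounded.

The score is orthogonal to $\mathcal P$. For $k=1$ this says that $E\ell=0$. For $k\ge2$, the matrix $h$ is the same statistic all along the path. By the proof of Lemma A.3, the expectations of the products spanning $\mathcal P$ depend only on $n$ and $\kappa_2,\dots,\kappa_{k-1}$. Their derivatives along the path vanish, which gives the orthogonality.

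The space $\mathcal P$ is spanned by a fixed finite set of monomials in $Y_1,\dots,Y_{k-1}$. By Lemma A.3(iii), their Gram matrix has a bounded inverse for large $p$, and their inner products with $Y_k$ tend to zero. Projecting (14) onto $\mathcal P$ therefore gives $E\Psi^2\to0$.

It remains to find $\gamma$. For $k\ge2$, since $T_k$ is monic and $\ell\perp\mathcal P$,

$$E[\ell Y_k]=\frac d{d\theta}E\operatorname{tr}h^k=\frac{\partial}{\partial\kappa_k}E\tau(h^k)=1+O(1/n),$$

where the last derivative is that of the universal polynomial in the proof of Lemma A.3. For $k=1$, $E[\ell Y_1]=\varepsilon^{-1}\,dE[\operatorname{tr}G]/d\theta=1$. Hence $\gamma=\sigma_k^{-2}+o(1)$, and (12) completes the proof. □
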